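# Exact Speed Limits for Learning-Augmented Frequency Control with an Energy Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned frequency controllers are usually certified by showing that the energy of the grid, plus a storage function of the controller, never increases. This paper determines how fast a controller with such a certificate can be, and how much of that speed requires nonlinearity. We consider a linearized lossless network with an unconstrained actuator at every bus, and controllers that feed back frequency and start with no stored energy. Speed is the worst-case recovery time from an initial perturbation, in the limit of vanishing tolerance. The least recovery time is exactly a quarter of the period of the slowest undamped swing mode, and ReLU controllers approach it. For linear time-invariant controllers of arbitrary order, it is exactly half of that period. When the certificate must also guarantee damping proportional to inertia, we obtain both limits explicitly. Their ratio never exceeds 2 and tends to 1 under heavy damping. For passive controllers on networks with arbitrary inertia and damping, the ratio is at most 7/2. The learning-augmented primal-dual controller of Yu, Bansal, Jiang, and You obeys the general limit for every admissible change of variables. It obeys the linear limit whenever that change of variables is differentiable at the operating point.

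## I. Introduction

Secondary frequency control returns a power system to nominal frequency and, in modern designs, to the cheapest dispatch. Averaging-based integral control [1] and primal-dual control [2] both reach this steady state. Their stability proofs add a nonnegative controller storage to the physical energy of the network and show that the sum decreases.

Recent work keeps this certificate and uses learning to improve the transient. Monotone neural networks have been placed in droop control [3], in averaging-based control [4], and in primal-dual control [5]. In the last of these, Yu, Bansal, Jiang, and You treat a learned change of variables as a preconditioner and train it with an exponentially weighted frequency loss. Their rate guarantee is conditional on that loss being finite. It leaves open which speeds training can reach, and whether a linear controller could reach them too.

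Existing results do not settle these points. Root-locus studies give the convergence rates of particular linear laws [6], [7]. Integral constraints, from Fano's matching theory [8] to recent limits on synchronization recovery [9], concern linear responses. Nonlinear feedback offers no advantage in uniformly optimal disturbance rejection [10], but it can overcome linear time-domain limitations [11]. We therefore ask: *under an energy certificate, what is the shortest possible recovery time, and by how much can a nonlinear controller beat every linear one?*

For the linearized, fully actuated network of [5], and for frequency feedback that starts with no stored energy, we make three contributions.

1. **Exact limit for all controllers:** We compute the least worst-case recovery time over all causal controllers whose certificate guarantees a prescribed damping proportional to inertia, possibly zero (Theorem 1). The lower bound allows any architecture and full knowledge of the network.

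2. **Exact limit for linear controllers:** We solve the same problem over linear time-invariant controllers of all orders (Theorem 2). The problem reduces to a variational problem for a pendulum. Neighbor communication and one broadcast signal suffice to approach the limit.

3. **A sharp bound on the gain from nonlinearity:** The two limits differ by a factor of at most 2, with equality when no damping is prescribed. For passive controllers and arbitrary heterogeneous damping, the factor is at most 7/2 (Theorem 3). We derive consequences for the controller and loss of [5] (Corollary 1).

Several ingredients are classical. With zero damping, our two lower bounds are versions of the Mandelstam–Tamm argument [12] and of the extremal problem of Fejér [13] and Bohman [14]. Switched damping comes from semi-active vibration control [15]. The polynomial factorization in the proof of Theorem 2 is the lossless lattice of [16]. It is also used, with its continuous analogue, in Shinnar–Le Roux pulse design [17]. To our knowledge, the damped limits, their attainability on networks, and the comparison between them are new.

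## II. Problem Statement

### A. Power System Model

Consider a connected network with $n\ge2$ buses, incidence matrix $C$, and positive diagonal matrices $B$, $M$, $D$ of line sensitivities, inertias, and damping coefficients. Let $L=CBC^T$.

Fix a constant disturbance $p$ and a strictly convex, twice continuously differentiable cost $F$ with $\nabla F(0)=0$, as in [5]. Let $u^*$ be the optimal dispatch, and let $\theta^*$ solve $L\theta^*=u^*-p$. We measure the angles $\theta$ from $\theta^*$ and write $v=u-u^*$. The swing dynamics and their energy are

$$
\dot\theta=\omega,\qquad M\dot\omega=-L\theta-D\omega+v,\qquad V=\tfrac12\omega^TM\omega+\tfrac12\theta^TL\theta. \tag{1}
$$

Thus $V=0$ exactly when the frequency is nominal and the line flows are those of the optimal dispatch.

Choose $M$-orthonormal vectors $\varphi_j$ with $L\varphi_j=\nu_j^2M\varphi_j$ and $0=\nu_0<\nu_1\le\dots\le\nu_{n-1}$. The slowest swing mode has angular frequency $\nu:=\nu_1$.

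### B. Controllers with an Energy Certificate

A *controller* is any causal map $\omega(\cdot)\mapsto v(\cdot)$ for which (1) has global solutions. It may be nonlinear, time-varying, or centralized, and it may depend on $p$ and on all network parameters.

**Definition 1 (Margin).** Let $\Delta\succeq0$. A controller has *margin* $\Delta$ if, for every input and every $t\ge0$,

$$
\int_0^t v^T\omega\le\int_0^t\omega^T(D-\Delta)\omega .
$$

Along closed-loop solutions, this gives the energy certificate

$$
V(t)+\int_0^t\omega^T\Delta\omega\le V(0). \tag{2}
$$

Margin $0$ is the weakest certificate. Margin $D$ is passivity, which certifies (2) without knowledge of the network. A passive controller has margin $\gamma M$ with $\gamma=\min_iD_i/M_i$, and the two notions coincide when $D=\gamma M$.

A controller is *linear* if it is a finite-dimensional linear time-invariant system started from the zero state. In Laplace variables, $\hat v=-G(z)\hat\omega$. It has margin $\Delta$ exactly when $G+D-\Delta$ is positive real, that is, analytic with positive semidefinite Hermitian part on $\operatorname{Re}z>0$.

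Our main example is the controller of [5]:

$$
\begin{aligned}
u&=f(s), & \dot s&=-[\nabla F(u)+\omega+\lambda],\\
\dot\lambda&=\Gamma^\lambda[u-p-CB\tilde\phi], & \dot{\tilde\phi}&=\Gamma^{\tilde\phi}BC^T\lambda .
\end{aligned} \tag{3}
$$

The gains are positive diagonal matrices. Each learned $f_i$ is strictly increasing and Lipschitz, with $f_i(0)=0$. We assume that $u^*$ lies in the range of $f$, so that an equilibrium $(s^*,\lambda^*,\tilde\phi^*)$ exists. The storage

$$
W=\sum_i\int_{s_i^*}^{s_i}\big(f_i(\sigma)-u_i^*\big)\,d\sigma+\tfrac12\|\lambda-\lambda^*\|^2_{(\Gamma^\lambda)^{-1}}+\tfrac12\|\tilde\phi-\tilde\phi^*\|^2_{(\Gamma^{\tilde\phi})^{-1}}
$$

is nonnegative and satisfies, for every input,

$$
\dot W=-v^T\omega-v^T\big(\nabla F(u)-\nabla F(u^*)\big)\le-v^T\omega. \tag{4}
$$

Hence (3), started at its equilibrium, is passive for every $f$.

### C. Transient Performance Objective

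The *residual* of a controller $\mathcal K$ after time $T$ is

$$
\rho_{\mathcal K}(T)=\sup\big\{\sqrt{V(t)/V(0)}:\ t\ge T,\ V(0)>0\big\},
$$

where the supremum includes all initial states of (1). The *speed limit* at margin $\Delta$ is

$$
T_{\rm all}(\Delta)=\inf\big\{T:\ \inf_{\mathcal K}\rho_{\mathcal K}(T)=0\big\},
$$

with $\mathcal K$ ranging over all controllers of margin $\Delta$. Restricting $\mathcal K$ to linear controllers defines $T_{\rm lin}(\Delta)$.

Beyond the limit, every tolerance can be met. Before it, some fixed tolerance is missed by every controller in the class.

## III. Speed Limits and Controller Design

### A. Arbitrary Controllers

Define

$$
\tau_{\rm all}(\gamma)=
\begin{cases}
\dfrac{\pi+2\arcsin(\gamma/2)}{\sqrt{4-\gamma^2}}, & 0\le\gamma\le1,\\[3mm]
2\sqrt{\gamma^2-1}+2\displaystyle\int_0^{\gamma-\sqrt{\gamma^2-1}}\frac{dr}{r^2-\gamma r+1}, & \gamma>1.
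\end{cases}
$$

Projecting (2) onto the slowest mode gives a scalar minimum-time problem with an energy budget.

**Lemma 1 (Fastest descent).** *Let $\gamma\ge0$ and $0\le T<\tau_{\rm all}(\gamma)$. There is $\varepsilon_0>0$ such that every Lipschitz function $x$ with $x(0)=1$ and*

$$
\dot x(t)^2+x(t)^2+2\gamma\int_0^t\dot x^2\le1\quad\text{for almost every }t \tag{5}
$$

*satisfies $|x(t)|\ge\varepsilon_0$ at some $t\in[T,\tau_{\rm all}(\gamma)]$.*

**Theorem 1 (Limit for all controllers).** *For every network (1) and every $\gamma\ge0$,*

$$
T_{\rm all}(\gamma M)=\nu^{-1}\tau_{\rm all}(\gamma/\nu).
$$

*In particular, $T_{\rm all}(0)=\pi/(2\nu)$. If $\gamma\le\nu$, the limit is approached by finite-dimensional time-invariant controllers built from linear filters and ReLU units.*

For $\gamma\le\nu$, the design brakes a mode while it moves away from equilibrium and releases it while it returns. For $\gamma>\nu$, the fastest motion includes a constant-speed phase, in which energy is first stored and then spent. Our construction for that case uses a clock.

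### B. Linear Controllers

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of the first and second kind, with modulus $k$. For $\gamma>0$, choose $k\in(0,1)$ and define $\tau_{\rm lin}(\gamma)$ by

$$
(\mathbf K-\mathbf E)\big(\mathbf E-(1-k^2)\mathbf K\big)=\gamma^2,\qquad
\tau_{\rm lin}(\gamma)=\frac{2\gamma\,\mathbf K}{\mathbf K-\mathbf E}. \tag{6}
$$

Both factors on the left increase strictly from $0$, and the first is unbounded, so $k$ is unique. Set $\tau_{\rm lin}(0)=\pi$.

**Lemma 2 (Pendulum problem).** *For $\gamma>0$, the number $\tau_{\rm lin}(\gamma)$ is the least $T$ for which some $\psi\in H_0^1(0,T)$ satisfies*

$$
\int_0^T\dot\psi^2\le2\gamma\le\int_0^T\sin^2\psi. \tag{7}
$$

*At this $T$, a smooth $\psi$ attains equality in both inequalities.*

The next lemma turns this extremal function into a network controller.

**Lemma 3 (Network design).** *Let $S=L+\xi\xi^T$ for some $\xi\in\mathbb R^n$. If $M\preceq mS$ and $\Delta\preceq dS$ with $m,d>0$, then*

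$$
T_{\rm lin}(\Delta)\le\sqrt m\,\tau_{\rm lin}(d/\sqrt m).
$$

*The bound is approached by controllers in which each bus uses only its own frequency, its neighbors' frequencies, and the scalar $\xi^T\omega$.*

**Theorem 2 (Limit for linear controllers).** *For every network (1) and every $\gamma\ge0$,*

$$
T_{\rm lin}(\gamma M)=\nu^{-1}\tau_{\rm lin}(\gamma/\nu).
$$

*In particular, $T_{\rm lin}(0)=\pi/\nu$.*

The lower bound must cover controllers of every order, including those that exchange energy between modes. We show that a response which ends at time $T$ factors into a chain of plane rotations and delays. The accumulated rotation angle then yields a function satisfying (7).

## IV. Limits of Learning for Transient Improvement

### A. The Gain from Nonlinearity

**Theorem 3 (Factor two).** *For every network (1), the following hold.*

1. *For every $\gamma\ge0$,*
$$
T_{\rm all}(\gamma M)\le T_{\rm lin}(\gamma M)\le2\,T_{\rm all}(\gamma M).
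$$
*The ratio $T_{\rm lin}/T_{\rm all}$ equals $2$ at $\gamma=0$ and tends to $1$ as $\gamma/\nu\to\infty$.*

2. *For passive controllers, with no relation assumed between $M$ and $D$,*
$$
T_{\rm all}(D)\le T_{\rm lin}(D)\le\tfrac72\,T_{\rm all}(D).
$$

Table I evaluates the two formulas at several damping levels.

**Table I. Speed limits in units of $1/\nu$.**

| $k^2$ in (6) | $\gamma/\nu$ | all controllers | linear controllers | ratio |
|---|---|---|---|---|
| 0 | 0 | 1.57 | 3.14 | 2.00 |
| 0.1 | 0.081 | 1.61 | 3.18 | 1.97 |
| 0.5 | 0.462 | 1.85 | 3.40 | 1.83 |
| 0.9 | 1.117 | 2.60 | 3.91 | 1.50 |
| 0.99 | 1.620 | 3.48 | 4.47 | 1.28 |

### B. Consequences for the Learned Change of Variables

The infinite-horizon rate loss of [5] is $R^\alpha=\int_0^\infty e^{\alpha t}\|\omega\|^2dt$.

**Corollary 1 (Primal-dual controller).** *Let $\gamma=\min_iD_i/M_i$. The following hold for all costs, gains, and functions $f$ admitted in (3). The constants $c>0$ depend only on the network and on $T$.*

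1. *Let $0\le T<T_{\rm all}(\gamma M)$. Start the controller at its equilibrium, with $\omega(0)=0$ and $\theta(0)$ any multiple of $\varphi_1$. Then $R^\alpha\ge c\,\alpha e^{\alpha T}V(0)$ for all $\alpha>0$.*

2. *Let $0\le T<T_{\rm lin}(D)$. If each $f_i$ is differentiable at $s_i^*$, the controller started at its equilibrium has residual $\rho(T)\ge c$.*

3. *Let $\beta=\max_e(\Gamma^{\tilde\phi}_eB_e)^{-1}$, and let $\chi$ be the smallest nonzero eigenvalue of $D^{-1}L$. Start the network and controller at rest, with $s=\lambda=0$ and $\tilde\phi=0$. There is a load step with $\mathbf 1^Tp=0$, of any prescribed nonzero size, for which $V(t)>V(0)/4$ whenever*
$$
t<\max\Big\{\frac1{2\nu\sqrt{1+\beta}},\ \frac1{2\chi(1+\beta)}\Big\}.
$$

By the first statement, raising the target rate $\alpha$ makes the loss grow exponentially, whatever $f$ is learned. By the second, a change of variables without a kink at the operating point gains none of the factor in Theorem 3. The third gives a recovery time of order at least $n^2$ on a path of $n$ identical buses with fixed gains.

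**Remark 1 (Scope).** Theorem 3 compares against the best linear controller. It does not bound the improvement over a particular linear baseline, and it does not concern nadir or control effort. The lower bounds persist under actuator and communication constraints, while attainability uses unconstrained actuation at every bus. A controller can evade the limits by spending energy that it did not first absorb, for example through feedforward of a measured step or feedback of the angle error. The parameter $\beta$ measures this reserve for (3).

## V. Conclusion

For frequency feedback that starts with no stored energy, the certificate used in learning-based control imposes a definite speed limit on the linearized network. We computed it exactly, for arbitrary and for linear controllers, when the certified damping is proportional to inertia. In that setting nonlinearity can halve the worst-case recovery time and can do no better. For passive controllers under arbitrary damping, the largest possible gain lies between 2 and 7/2. Its exact value remains open, as does the gain when only some buses are actuated.

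## References

[1] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," *Proc. American Control Conf.*, 2015.

[2] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Autom. Control*, 2017.

[3] W. Cui, Y. Jiang, and B. Zhang, "Reinforcement learning for optimal primary frequency control: A Lyapunov approach," *IEEE Trans. Power Syst.*, 2023.

[4] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," *IEEE Open J. Control Syst.*, 2022.

[5] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[6] Y. Jiang, W. Chen, Z. Lyu, X. Zhang, D. Wang, and S. Hara, "Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method," arXiv:2601.19665, 2026.

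[7] D. Wang, W. Chen, Y. Jiang, and S. Hara, "Damping ratio and convergence rate analysis for inverter-based power systems via root locus," arXiv:2611.32111, 2026.

[8] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, 1950.

[9] X. Peng, Z. Sun, Z. Li, and F. Liu, "Performance limits and tradeoffs of power systems synchronization recovery in complex-frequency representation," arXiv:2610.02719, 2026.

[10] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, 1986.

[11] O. Beker, C. V. Hollot, and Y. Chait, "Plant with integrator: An example of reset control overcoming limitations of linear feedback," *IEEE Trans. Autom. Control*, 2001.

[12] L. Mandelstam and I. Tamm, "The uncertainty relation between energy and time in non-relativistic quantum mechanics," *J. Phys. (USSR)*, 1945.

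[13] L. Fejér, "Über trigonometrische Polynome," *J. Reine Angew. Math.*, 1916.

[14] H. Bohman, "Approximate Fourier analysis of distribution functions," *Ark. Mat.*, 1960.

[15] D. Karnopp, M. J. Crosby, and R. A. Harwood, "Vibration control using semi-active force generators," *J. Eng. Ind.*, 1974.

[16] P. P. Vaidyanathan, "Passive cascaded-lattice structures for low-sensitivity FIR filter design, with applications to filter banks," *IEEE Trans. Circuits Syst.*, 1986.

[17] J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski, "Parameter relations for the Shinnar–Le Roux selective excitation pulse design algorithm," *IEEE Trans. Med. Imaging*, 1991.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

## Appendix

### A. Proof of Lemma 1

*The extremal motion.* We construct a path $x^\circ$ with speed $\sigma=-\dot x^\circ$, starting from $x^\circ=1$ and $\sigma=0$. Put

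$$
r=x^\circ/\sigma,\qquad Q=r^2-\gamma r+1 .
$$

If $\gamma>1$, let $r_\pm=\gamma\pm\sqrt{\gamma^2-1}$, and impose $\dot\sigma=0$ while $r\in(r_-,r_+)$. We call this phase the *cruise*. At all other times the motion is *free*: $\dot\sigma=x^\circ-\gamma\sigma$. If $\gamma\le1$, the whole motion is free.

On free arcs, $\dot r=-Q$, with $Q>0$ and $Q\ge\gamma r$. On the cruise, $\dot r=-1$. Hence $r$ decreases from $\infty$ to $0$, and $\sigma>0$ for $t>0$.

The duration $\tau$ is $\int_0^\infty dr/Q$ if $\gamma\le1$. If $\gamma>1$, the substitution $r\mapsto1/r$ shows that the two free arcs last equally long. In both cases $\tau=\tau_{\rm all}(\gamma)$.

Let

$$
N[x]=\tfrac12(\dot x^2+x^2-1)+\gamma\int_0^t\dot x^2 .
$$

Then $N[x^\circ]$ is constant on free arcs. On the cruise it equals $\frac12\sigma^2(r-r_+)(r-r_-)\le0$. Thus $x^\circ$ satisfies (5), with equality on free arcs.

*The multipliers.* Let $\ell=r/Q$ on free arcs and $\ell=1/\gamma$ on the cruise. This function is continuous. Define

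$$
w=\frac{\ell}{\sigma^2},\qquad
\mu=\frac{1-\gamma\ell}{\sigma^2}\ge0,\qquad
P=\frac{1+\gamma\ell}{\sigma}=(\mu+2\gamma w)\sigma .
$$

On free arcs, $\dot\ell=-1+\ell(2r-\gamma)$ and $\dot\sigma/\sigma=r-\gamma$. These give

$$
\dot w=-\mu,\qquad \dot P=-\mu x^\circ .
$$

Both identities also hold on the cruise, where $\mu=0$. Moreover $\mu N[x^\circ]=0$, $w(\tau)=0$, and $\mu>0$ near $\tau$.

*Comparison.* Let $x$ satisfy (5). Set $\eta=x-x^\circ$ and $I=-\int_0^t\sigma\dot\eta$. Expanding the squares gives

$$
0\ge N[x]\ge N[x^\circ]-\sigma\dot\eta+x^\circ\eta+2\gamma I+\tfrac12\eta^2 .
$$

Therefore

$$
\frac d{dt}\big(P\eta+2\gamma wI\big)=\mu\big(\sigma\dot\eta-x^\circ\eta-2\gamma I\big)\ge\tfrac12\mu\eta^2 .
$$

For small $t$, (5) implies $x\ge\cos t$ and $|\dot x|\le t$, and likewise for $x^\circ$. Hence $\eta=O(t^2)$ and $I=O(t^3)$, while $P,w=O(1/t)$. The boundary term at zero vanishes, and integration gives

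$$
P(\tau)\,x(\tau)\ge\tfrac12\int_0^\tau\mu\,(x-x^\circ)^2 .
$$

If $|x|\le\varepsilon$ on $[T,\tau]$, it follows that

$$
P(\tau)\,\varepsilon\ge\tfrac12\int_T^\tau\mu\,(x^\circ-\varepsilon)_+^2 .
$$

This fails for all sufficiently small $\varepsilon$, independently of $x$. ∎

### B. Proof of Theorem 1

Write $\theta=\sum_jx_j\varphi_j$. Then $V=\frac12\sum_j(\dot x_j^2+\nu_j^2x_j^2)$ and $\omega^TM\omega=\sum_j\dot x_j^2$.

*Lower bound.* Start from $(\theta,\omega)=(\varphi_1,0)$ and measure time in units of $1/\nu$. By (2), $x_1$ satisfies (5) with parameter $\gamma/\nu$. Since $V(t)\ge x_1(t)^2V(0)$, Lemma 1 gives the bound.

*Reduction to one mode.* Put $v=(D-\gamma M)\omega+M\sum_jv_j\varphi_j$. Then

$$
\ddot x_j+\gamma\dot x_j+\nu_j^2x_j=v_j .
$$

The controller has margin $\gamma M$ if $\int_0^tv_j\dot x_j\le0$ for all $j$ and $t$. For $j=0$, take $v_0=-\kappa\dot x_0$ with $\kappa$ large.

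The extremal motion for frequency $\nu$, extended by zero, satisfies

$$
\dot x^2+2\gamma\int_0^t\dot x^2\le\nu^2(1-x^2)\le\nu_j^2(1-x^2),\qquad j\ge1 .
$$

Lemma 1 therefore gives $\nu_j^{-1}\tau_{\rm all}(\gamma/\nu_j)\le\nu^{-1}\tau_{\rm all}(\gamma/\nu)$.

After rescaling time, it suffices to approach $\tau=\tau_{\rm all}(\gamma)$ for $\ddot x+\gamma\dot x+x=v$, using a passive map $\dot x\mapsto v$. The laws below are positively homogeneous, so assume $x(0)^2+\dot x(0)^2=1$.

*Case $\gamma\le1$.* First consider

$$
v=-\operatorname{median}(0,\ \kappa\dot x,\ \kappa^2x). \tag{8}
$$

This law is Lipschitz and is expressible with ReLU units. It satisfies $v\dot x\le0$, so the energy never increases.

Suppose $x\ge0$ and $\dot x>0$, and let $r=x/\dot x$. Then $\dot r\ge1$. The phase $r\le1/\kappa$ lasts at most $1/\kappa$ and moves $x$ by at most $1/\kappa$. Afterwards $\ddot x\le-\kappa\dot x-x$, so $x$ moves by at most another $1/\kappa$, and $\dot r\ge1+\kappa r+r^2$. The velocity thus reaches zero within time

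$$
\delta_\kappa=\frac1\kappa+\int_0^\infty\frac{dr}{1+\kappa r+r^2},
$$

which tends to zero as $\kappa\to\infty$. The opposite quadrant is symmetric.

When $x\dot x\le0$ and $x\ne0$, the motion is free. By Appendix A, it reaches $x=0$ within time $\tau$. Every trajectory therefore completes at most one initial braking phase, one free phase, and one final braking phase by time $\tau+2\delta_\kappa$. From then on, $(x^2+\dot x^2)^{1/2}\le2/\kappa$.

To use frequency alone, replace $x$ in (8) by the estimate

$$
x_e=\zeta-a\dot x,\qquad \dot\zeta=\dot x+a(v-\gamma\dot x-x_e),\qquad \zeta(0)=0 .
$$

The inequality $v\dot x\le0$ still holds for every input. In closed loop, $\frac d{dt}(x_e-x)=-a(x_e-x)$. Hence $v$ differs from (8) by at most $\min\{\kappa,\kappa^2(1+a)e^{-at}\}$, which tends to zero in $L^1(0,\tau+2\delta_\kappa)$ as $a\to\infty$.

By Gronwall's inequality, for large $a$ the state norm at time $\tau+2\delta_\kappa$ is at most $3/\kappa$, uniformly in the initial state. It cannot increase later.

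*Case $\gamma>1$.* Fix $\gamma'>\gamma$ and $\delta,\varepsilon>0$. Let $x^\circ$ be the extremal motion for $\gamma'$, with duration $\tau'$. It solves

$$
\ddot x+\big(\gamma+b(t)\big)\dot x+x=0,
$$

where $b=\gamma'-\gamma$ on free arcs and $b=r-\gamma$ on the cruise. By (5) for $\gamma'$,

$$
\int_0^tb\,(\dot x^\circ)^2\ge(\gamma'-\gamma)\int_0^t(\dot x^\circ)^2. \tag{9}
$$

Apply $v=-b(t-\delta)\dot x$ on $[\delta,\delta+\tau']$ and $v=-\kappa\dot x$ at other times. If the energy absorbed since time $\delta$ is zero at some instant of the scheduled cruise, switch permanently to $v=-\kappa\dot x$. This controller is passive for every input.

As $\kappa\to\infty$, the state at time $\delta$ tends uniformly to $(x(0),0)$. If $|x(0)|\le\varepsilon/2$, the state norm stays below $\varepsilon$ after time $\delta$ for large $\kappa$, because the energy absorbed since then is nonnegative.

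If $|x(0)|\ge\varepsilon/2$, the scheduled motion tends uniformly to $x(0)x^\circ(t-\delta)$, together with its derivative. By (9), the switch does not occur for large $\kappa$. The position at time $\delta+\tau'$ tends to zero, and a further interval $\delta$ of braking removes the velocity.

Thus the residual after $\tau'+2\delta$ is at most $\varepsilon$ for large $\kappa$. Finally let $\delta\downarrow0$ and $\gamma'\downarrow\gamma$. ∎

### C. Proof of Lemma 2

Take $k$ from (6). Put $\Omega=(\mathbf K-\mathbf E)/\gamma$, so that $\tau:=\tau_{\rm lin}(\gamma)=2\mathbf K/\Omega$. The function

$$
\psi^\circ(t)=\arcsin\big(k\operatorname{sn}(\Omega t,k)\big),\qquad 0\le t\le\tau,
$$

is a half-oscillation of the pendulum $\ddot\psi=-\Omega^2\sin\psi\cos\psi$. It satisfies $(\dot\psi^\circ)^2=\Omega^2(k^2-\sin^2\psi^\circ)$. Hence

$$
\int_0^\tau\sin^2\psi^\circ=\frac{2(\mathbf K-\mathbf E)}\Omega=2\gamma,\qquad
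\int_0^\tau(\dot\psi^\circ)^2=2\Omega\big(\mathbf E-(1-k^2)\mathbf K\big)=2\gamma .
$$

The functional $J(\psi)=\int_0^\tau(\dot\psi^2-\Omega^2\sin^2\psi)$ attains its minimum on $H^1_0(0,\tau)$. The minimum is negative because $\Omega\tau>\pi$. Folding $\psi$ to $\operatorname{dist}(\psi,\pi\mathbb Z)$ preserves both integrals, so some minimizer takes values in $[0,\pi/2]$.

Every such minimizer is a nonzero solution of the pendulum equation. By uniqueness for that equation, it has no interior zero and does not reach $\pi/2$. It is therefore a half-oscillation of duration $\tau$. Since $\mathbf K$ is strictly increasing in the modulus, it equals $\psi^\circ$.

Now suppose (7) holds for some $T<\tau$. Folding $\psi$ and extending it by zero gives $J(\psi)\le2\gamma(1-\Omega^2)=J(\psi^\circ)$. Thus $\psi=\psi^\circ$, which is impossible because $\psi$ vanishes on $[T,\tau]$. ∎

### D. Proof of Lemma 3

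Rescale time so that $m=1$, and call the resulting value $d/\sqrt m$ simply $\gamma$. Let $\tau=\tau_{\rm lin}(\gamma)$.

We use two standard consequences of the Herglotz representation.

- **(H1)** If a scalar function $Z$ is positive real, $Z(z)/z\to1$ as $z\to+\infty$, and $zZ(z)\to1$ as $z\downarrow0$, then $Z-z-1/z$ is positive real.
- **(H2)** Let a matrix function $\hat\Phi$ be positive real and continuous up to the imaginary axis, with $z\hat\Phi(z)\to I$ as $z\to+\infty$. Then the density $\frac1{2\pi}(\hat\Phi+\hat\Phi^*)(i\sigma)$ has integral $I$, and $\hat\Phi$ is the Laplace transform of
$$
\Phi(t)=\frac1{2\pi}\int_{\mathbb R}e^{i\sigma t}(\hat\Phi+\hat\Phi^*)(i\sigma)\,d\sigma .
$$

*Step 1: a scalar response that ends at time $\tau$.* Let $q=\dot\psi^\circ$ and solve

$$
\partial_ta=-qb,\qquad \partial_tb=qa-zb,\qquad (a,b)|_{t=0}=(1,0).
$$

Set $A(z)=a(\tau,z)$. Since $\partial_t(|a|^2+|b|^2)=-2\operatorname{Re}z\,|b|^2$, we have $|A|\le1$ on $\operatorname{Re}z\ge0$. Picard iteration gives

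$$
A(z)=1+\sum_{j\ge1}(-1)^j\int_{0<t_1<\dots<t_{2j}<\tau}e^{-z\sum_{i=1}^j(t_{2i}-t_{2i-1})}\prod_{i=1}^{2j}q(t_i)\,dt_i .
$$

Thus $A$ is the Laplace transform of a finite real measure on $[0,\tau]$.

At $z=0$, the solution is $(\cos\psi^\circ,\sin\psi^\circ)$. Hence $A(0)=1$, and variation of constants gives $A'(0)=-\int_0^\tau\sin^2\psi^\circ=-2\gamma$.

As $z\to+\infty$, the formula $b(t)=\int_0^te^{-z(t-t')}q(t')a(t')\,dt'$ shows that $a\to1$ uniformly and that $zb\to q$ boundedly on $(0,\tau]$. Therefore $z(1-A)\to\int_0^\tau q^2=2\gamma$.

Let $Y=(1-A)/(2\gamma)$. Then $Y(0)=0$, $Y'(0)=1$, and $zY\to1$. The function $1/Y-\gamma=\gamma(1+A)/(1-A)$ is positive real. By (H1), so is

$$
G_0=1/Y-\gamma-z-1/z .
$$

For $\ddot x+\gamma\dot x+x=-G_0\dot x$, the map from the initial state to $(x,\dot x)$ has transform

$$
\hat\Phi=\begin{pmatrix}z&-1\\1&z+\gamma+G_0\end{pmatrix}^{-1}
=\begin{pmatrix}(z-Y)/z^2&Y/z\\-Y/z&Y\end{pmatrix}.
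$$

Because $Y(0)=0$ and $Y'(0)=1$, each entry is the transform of a measure on $[0,\tau]$. The matrix satisfies the hypotheses of (H2). Hence $\Phi$ is continuous and vanishes for $t\ge\tau$.

*Step 2: finite order.* Regard $G_0$ as a function of $\zeta=(1-z)/(1+z)$ on the unit disc. For $j\ge2$, approximate $G_0((1-1/j)\zeta)$ within $1/j$ on the closed disc by a Taylor polynomial, and add $2/j$.

The result $G_j$ is a stable proper real rational function of $z$, with strictly positive real part on the closed right half-plane, including infinity. Its closed loop is exponentially stable, since $z(z+\gamma+G_j)+1$ has no zero there.

As $G_0$ is meromorphic in $z$, we have $G_j\to G_0$ almost everywhere on the imaginary axis. The densities in (H2) therefore converge almost everywhere. They are positive semidefinite, and they and their limit have integral $I$. By Scheffé's lemma their traces converge in $L^1$. The traces dominate the entries, so the densities converge in $L^1$. Thus $\Phi_j\to\Phi$ uniformly on $[0,\infty)$.

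*Step 3: the network.* For $\kappa,\eta>0$, take

$$
G(z)=-D+\big(\gamma+G_j(z)\big)S+\kappa\xi\xi^T+\frac z{1+\eta z}(S-M).
$$

Since $S\succeq M$ and $\gamma S\succeq\Delta$, this controller has margin $\Delta$. It also has the stated communication pattern.

Realize the last term with $\eta\dot\omega_f=\omega-\omega_f$ and $\omega_f(0)=0$. The variable $\bar\omega=S^{-1}(M\omega+(S-M)\omega_f)$ is slow. The variable $e=\omega-\omega_f$ obeys $\eta\dot e=-M^{-1}Se+O(\eta)$, and $-M^{-1}S$ is Hurwitz.

The matrix $\Pi=S^{-1}L$ is the projection onto $\xi^\perp$ along $\mathbf 1$. The reduced system at $\eta=0$ is

$$
\dot\theta=\bar\omega,\qquad
\dot{\bar\omega}+(\gamma+G_j)\bar\omega+\kappa(I-\Pi)\bar\omega+\Pi\theta=0,
$$

with $\bar\omega(0)=S^{-1}M\omega(0)$.

Each coordinate of $\Pi\theta$ follows the scalar loop of Step 2. For large $j$, its state is as small as desired on $[\tau,\infty)$.

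The remaining coordinate $w=\xi^T\bar\omega$ obeys the exponentially stable equation $\dot w=-(\gamma+\kappa+G_j)w$. Passivity gives $\int_0^\infty w^2\le w(0)^2/(2\kappa)$. This bounds the output of the strictly proper part of $G_j$, so

$$
|w(t)|\le(e^{-\kappa t}+c_j\kappa^{-3/2})|w(0)|
$$

for a constant $c_j$. Choose $j$ and then $\kappa$ large.

The reduced system is exponentially stable modulo uniform angle shifts, and so is the boundary-layer system. Tikhonov's theorem on the infinite interval [18, Theorem 11.2] then gives convergence to the reduced solution as $\eta\to0$, uniformly on $[\tau,\infty)$. By linearity, the convergence is uniform over initial states of unit energy. Hence $\rho(\tau)$ can be made arbitrarily small. ∎

### E. Proof of Theorem 2

*Upper bound.* With $\xi=\nu M\varphi_0$, we have $\nu^2M\preceq L+\xi\xi^T$. For $\gamma>0$, apply Lemma 3 with $m=\nu^{-2}$ and $d=\gamma\nu^{-2}$.

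A controller of margin $\gamma M$ also has margin $0$. As $k\to0$, both factors in (6) are asymptotic to $\pi k^2/4$, so $\tau_{\rm lin}(\gamma)\to\pi$. This covers $\gamma=0$.

*Lower bound.* Rescale time so that $\nu=1$. Suppose a sequence of linear controllers of margin $\gamma M$ has $\rho(T)\to0$.

*Step 1: a limiting scalar response.* In modal coordinates, the velocity has Laplace transform

$$
Z(z)^{-1}\big(\dot x(0)-\Lambda x(0)/z\big),\qquad Z=(z+\gamma)I+\Lambda/z+\tilde G(z),
$$

where $\Lambda=\operatorname{diag}(\nu_j^2)$ and $\tilde G$ is positive real.

Let $e$ be the coordinate vector of mode 1, and put $Y=e^TZ^{-1}e$. Since $Z+Z^*\succeq2\gamma I$ on $\operatorname{Re}z>0$, we have $\operatorname{Re}Y\ge\gamma\|Z^{-1}e\|^2$. Thus

$$
\operatorname{Re}Y\ge\gamma|Y|^2. \tag{10}
$$

Let $y$ be the inverse transform of $Y$. From the initial state $(0,e)$, we have $\dot x_1=y$, so $|y|\le1$ by (2). From the initial state $(e,0)$, we have $x_1=g$, where

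$$
g(t)=1-\int_0^t(t-t')\,y(t')\,dt' .
$$

On $[T,\infty)$, the functions $|y|$, $|g|$, and $|\dot g|$ are all at most $\rho(T)$.

Pass to a weak-* limit of $y$ in $L^\infty(0,\infty)$, keeping the notation $y$, $Y$, $g$. Then

$$
|y|\le1,\qquad \operatorname{supp}y\subset[0,T],\qquad \int_0^Ty=0,\qquad \int_0^Tt\,y=-1. \tag{11}
$$

The Laplace transforms converge for $\operatorname{Re}z>0$, so (10) persists. By continuity, it also holds on the imaginary axis. Below, let $h=T/N$ with $N$ a large integer.

*Step 2: the case $\gamma=0$.* The even extension of $g$ is continuous and vanishes outside $(-T,T)$. Its Fourier transform is $2\operatorname{Re}Y(i\sigma)/\sigma^2\ge0$, so it is positive definite. Consequently

$$
1+2\sum_{j=1}^{N-1}g(jh)\cos j\vartheta\ge0\quad\text{for all }\vartheta .
$$

For any nonnegative cosine polynomial of this form, Fejér's inequality [13] gives $g(h)\le\cos(\pi/(N+1))$. On the other hand, $|y|\le1$ gives $g(h)\ge1-h^2/2$. Letting $N\to\infty$ yields $T\ge\pi$.

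*Step 3: discretization for $\gamma>0$.* Define

$$
Y_h(\zeta)=\sum_{j=0}^N\zeta^j\int_0^Ty(t)\,(1-|t/h-j|)_+\,dt .
$$

The hat functions reproduce affine functions. Thus (11) gives $Y_h(1)=0$, $hY_h'(1)=-1$, and $|Y_h(0)|\le h/2$.

With $\operatorname{sinc}a=(\sin a)/a$, Poisson summation gives

$$
Y_h(e^{-i\vartheta})=\sum_{l\in\mathbb Z}\operatorname{sinc}^2(\vartheta/2+\pi l)\;Y\big(i(\vartheta+2\pi l)/h\big).
$$

The weights are nonnegative and sum to one. Inequality (10) is equivalent to $|1-2\gamma Y|\le1$. Hence the real polynomial $A=1-2\gamma Y_h$ satisfies

$$
|A|\le1\text{ on }|\zeta|=1,\qquad A(1)=1,\qquad hA'(1)=2\gamma,\qquad A(0)\ge1-\gamma h. \tag{12}
$$

*Step 4: factorization into rotations.* By the Fejér–Riesz theorem, there is a real polynomial $\tilde A$ of degree at most $N$ with $|A|^2+|\tilde A|^2=1$ on the unit circle. Write $(A,\tilde A)^T=\sum_{j=0}^Na_j\zeta^j$ with $a_j\in\mathbb R^2$.

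The coefficient of $\zeta^N$ in this identity gives $a_0^Ta_N=0$. Some rotation therefore sends $a_0$ to the first coordinate axis and $a_N$ to the second. After this rotation, dividing the second component by $\zeta$ leaves a polynomial vector of degree at most $N-1$ and unit norm on the circle. By induction,

$$
\binom{A}{\tilde A}=R(\alpha_N)\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}R(\alpha_{N-1})\cdots\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}R(\alpha_0)\binom10,
$$

where $R(\alpha)$ denotes rotation by $\alpha$.

Let $\phi_j=\alpha_0+\dots+\alpha_j$. Since $A(1)=1$, we have $\phi_N\in2\pi\mathbb Z$. Evaluating at $\zeta=0$ and differentiating at $\zeta=1$ give

$$
A(0)=\prod_{j=0}^N\cos\alpha_j,\qquad A'(1)=\sum_{j=0}^{N-1}\sin^2\phi_j .
$$

Put $\psi_j=\operatorname{dist}(\phi_j,\pi\mathbb Z)$ and $\psi_{-1}=0$. Then $\psi_N=0$ and $|\psi_j-\psi_{j-1}|\le\operatorname{dist}(\alpha_j,\pi\mathbb Z)$. Since $\cos a\le e^{-a^2/2}$ on $[0,\pi/2]$, (12) yields

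$$
\sum_{j=0}^N\frac{(\psi_j-\psi_{j-1})^2}h\le-\frac2h\ln(1-\gamma h),\qquad
h\sum_{j=0}^{N-1}\sin^2\psi_j=2\gamma .
$$

Interpolate the values $\psi_j$ linearly at the nodes $jh$, and extend by zero outside $[-h,T]$. These functions are bounded in $H^1(\mathbb R)$. As $N\to\infty$, a subsequence converges weakly and uniformly to some $\psi\in H_0^1(0,T)$ satisfying (7). Lemma 2 gives $T\ge\tau_{\rm lin}(\gamma)$. ∎

### F. Proof of Theorem 3

Both left inequalities follow from the definitions.

For $T\ge4\gamma>0$, test (7) with $\psi=\arcsin(k\sin(\pi t/T))$, where now $k^2=4\gamma/T$. Direct integration gives

$$
\int_0^T\sin^2\psi=2\gamma,\qquad \int_0^T\dot\psi^2=\frac{\pi^2}T\big(1-\sqrt{1-k^2}\big).
$$

Lemma 2 therefore shows that

$$
T\ge4\gamma\ \text{ and }\ T^2\big(1+\sqrt{1-4\gamma/T}\big)\ge2\pi^2
\quad\Longrightarrow\quad\tau_{\rm lin}(\gamma)\le T. \tag{13}
$$

*Part 1.* Normalize $\nu=1$. For $0<\gamma\le1$, take $T=\gamma+\sqrt{\gamma^2+\pi^2}$. Then $T\ge4\gamma$ and $T(T-2\gamma)=\pi^2$. Since $\sqrt a\ge a$ on $[0,1]$, (13) applies. Moreover

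$$
2\tau_{\rm all}(\gamma)\ge\gamma+\frac\pi{\sqrt{1-\gamma^2/4}}\ge\gamma+\pi\sqrt{1+\gamma^2/4}\ge T .
$$

For $\gamma\ge1$, (13) gives $\tau_{\rm lin}(\gamma)\le\max\{4\gamma,\sqrt2\pi\}$. Applying the Cauchy–Schwarz inequality to the extremal motion in (5) gives $\tau_{\rm all}(\gamma)\ge2\gamma$. The controller classes shrink as $\gamma$ grows, so also

$$
2\tau_{\rm all}(\gamma)\ge2\tau_{\rm all}(1)=\frac{8\pi}{3\sqrt3}>\sqrt2\pi .
$$

This proves the factor 2. Equality at $\gamma=0$ follows from Theorems 1 and 2. As $\gamma\to\infty$, the ratio is at most $\mathbf K/(\mathbf K-\mathbf E)$, which tends to 1.

*Part 2.* Let $T>T_{\rm all}(D)$, and start from $(\theta_0,0)$. By (2),

$$
\|\omega(t)\|_M^2\le\theta_0^TL\theta_0,\qquad \int_0^T\|\omega\|_D^2\le\tfrac12\theta_0^TL\theta_0 .
$$

Take controllers with $\rho(T)\to0$. A subsequence of the endpoints $\theta(T)$ converges to a multiple of $\mathbf 1$. Hence, for every $\theta_0$, some $c\in\mathbb R$ satisfies

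$$
\|\theta_0-c\mathbf 1\|_M^2\le T^2\theta_0^TL\theta_0,\qquad
\|\theta_0-c\mathbf 1\|_D^2\le\tfrac T2\theta_0^TL\theta_0. \tag{14}
$$

We show that $c$ can be chosen linearly in $\theta_0$. Completing the squares rewrites (14) as

$$
|c-\ell_M(\theta_0)|\le n_M(\theta_0),\qquad |c-\ell_D(\theta_0)|\le n_D(\theta_0).
$$

Here $\ell_M$ and $\ell_D$ are the weighted means, and $n_M^2$ and $n_D^2$ are quadratic forms. These forms are nonnegative because (14) is always solvable. Thus $n_M$ and $n_D$ are seminorms, and $|\ell_D-\ell_M|\le n_M+n_D$.

By the subdifferential sum rule at zero, $\ell_D-\ell_M=a+b$ for linear functionals with $|a|\le n_M$ and $|b|\le n_D$. The linear functional $c=\ell_M+a=\ell_D-b$ satisfies (14).

Fix $T'>T$, and let $\xi^T$ be a sufficiently large multiple of this functional. Young's inequality and (14) give

$$
M\preceq T'^2(L+\xi\xi^T),\qquad D\preceq\tfrac{T'}2(L+\xi\xi^T).
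$$

Lemma 3 yields $T_{\rm lin}(D)\le T'\tau_{\rm lin}(1/2)$. Since $\frac{49}4(1+\sqrt{3/7})>20>2\pi^2$, (13) gives $\tau_{\rm lin}(1/2)\le7/2$. Let $T$ and $T'$ decrease to $T_{\rm all}(D)$. ∎

### G. Proof of Corollary 1

*Part 1.* By (4), the controller has margin $\gamma M$. Let $x=x_1/x_1(0)$. Lemma 1 gives $|x|\ge\varepsilon_0$ at some time $t\ge T$. The closed loop converges to the optimal steady state [5, Theorem 2], so $x\to0$. Therefore

$$
\varepsilon_0^2\le\Big(\int_T^\infty|\dot x|\Big)^2\le\frac{e^{-\alpha T}}\alpha\int_T^\infty e^{\alpha t}\dot x^2 .
$$

The claim follows from $\dot x_1^2\le\max_iM_i\,\|\omega\|^2$ and $V(0)=\nu^2x_1(0)^2/2$.

*Part 2.* The closed-loop vector field is locally Lipschitz and is differentiable at the equilibrium. Scale an initial network state by $\varepsilon$, and divide the resulting deviation by $\varepsilon$. As $\varepsilon\to0$, this rescaled solution converges on bounded time intervals to the solution of the linearization. Hence the residual of (3) is at least that of its linearization.

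The linearized controller is passive, by (4) with $f_i'(s_i^*)\ge0$ and $\nabla^2F(u^*)\succeq0$. For $T<T_{\rm lin}(D)$, the residuals of all passive linear controllers have a positive infimum.

*Part 3.* For a step with $\mathbf 1^Tp=0$, we have $u^*=s^*=\lambda^*=0$, and we may take $\tilde\phi^*=C^T\theta^*$. Starting from rest gives $\theta(0)=-\theta^*$ and $W(0)\le\beta V(0)$. By (4),

$$
V(t)+\int_0^t\omega^TD\omega\le(1+\beta)V(0).
$$

Any prescribed $\theta(0)$ arises from the step $p=L\theta(0)$.

First take $\theta(0)$ along $\varphi_1$, and let $x$ be the normalized coordinate of that mode. Then $|\dot x|\le\nu\sqrt{1+\beta}$, so $x>1/2$ before the first stated time.

Next take $\theta(0)$ along an eigenvector of $D^{-1}L$ with eigenvalue $\chi$. Let $x$ be its normalized coordinate in a $D$-orthogonal eigenbasis. Then

$$
(1-x(t))^2\le t\int_0^t\dot x^2\le\tfrac12t\chi(1+\beta),
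$$

so $x>1/2$ before the second stated time.

In both cases $V(t)\ge x(t)^2V(0)$. Choosing the step with the longer time completes the proof. ∎
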